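# Convergence Order of the Full Broyden Class of Quasi-Newton Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a quasi-Newton method can converge when the only freedom is the choice of the Broyden parameter at each iteration. The objective is a strongly convex function of $n\ge2$ variables with Lipschitz continuous gradient and Hessian, and the line search is a backtracking or Wolfe search that tries the unit step first. If the parameters are nonnegative, or bounded by a fixed constant, then unit steps give R-order at most one on a two-dimensional quadratic example. The full class does much better. Clipping the symmetric rank-one parameter to a suitable interval around the BFGS value keeps the matrices positive definite. From every initial point and positive definite initial matrix, the method either terminates or converges Q-superlinearly, eventually with unit steps, with R-order greater than one and at least $1+(\frac12-o(1))\frac{\ln n}{n}$. Using the compact representation to revise the preceding parameter raises this bound to $1+(1-o(1))\frac{\ln n}{n}$. No deterministic method using one function and gradient evaluation per iteration can improve the leading constant in the worst case. The results are asymptotic in the iteration count and concern full-memory methods in exact arithmetic.

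## 1. Introduction

A quasi-Newton method for minimizing $f:\mathbb R^n\to\mathbb R$ replaces the Hessian by a matrix $B_k$ built from the pairs
$$s_k=x_{k+1}-x_k\qquad\text{and}\qquad y_k=\nabla f(x_{k+1})-\nabla f(x_k).$$
The Broyden class consists of the updates
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)w_kw_k^T,\qquad w_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k},\tag{1}$$
with $\phi_k\in\mathbb R$. The value $\phi_k=0$ is the BFGS update, and the values in $[0,1]$ form the *restricted* class. The symmetric rank-one (SR1) update corresponds to
$$\phi_k^{\rm SR1}=\frac{y_k^Ts_k}{y_k^Ts_k-s_k^TB_ks_k}.$$

DeGuchy, Erway and Marcia [10] derived a compact representation for the *full* class, in which $\phi_k$ may be negative, may vary, and may switch between rank-one and rank-two updates. They were motivated by evidence that such choices can outperform BFGS. Zhang and Tewarson [23] proved global convergence for a range of negative values. Byrd, Liu and Nocedal [5] argued that negative values are desirable, but found that superlinear convergence restricts them severely. These results tell us when the guarantees of BFGS survive. They do not tell us whether some choice of $\phi_k$ gives a higher order of convergence.

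For BFGS with eventual unit steps, the published error bounds have the form $\exp(-ck\ln k)$ [14, 20]. An R-order $\rho>1$ means a doubly exponential rate, roughly $\exp(-\rho^k)$. Such rates are known in the following settings.

- With exact or asymptotically exact line searches, Broyden class methods have R-order at least $2^{1/n}$ [4, 21], although the Q-order can be one [17].
- SR1 has fast multistep rates if one *assumes* that its denominators are not too small, and either that the steps are uniformly independent [8] or that the matrices stay bounded and positive definite [15]. The corrected SR1 method of [22] avoids these assumptions, but it is local, rescales the matrices using problem constants, and has a stated rate of the form $\exp(-ck\ln k)$.
- For nonlinear equations, Broyden's nonsymmetric method is locally $2n$-step quadratically convergent [12]. An adjoint update that uses Jacobian–vector products has local R-order $1+(1+o(1))\frac{\ln n}{n}$ [13].
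- Kumada, Marumo and Takeda [16] obtain a global doubly exponential rate for BFGS by replacing $(s_k,y_k)$ with a pair computed from exact generalized eigenvectors of the true Hessian.

Rules that mix SR1 with rank-two updates go back at least to Davidon [9]; see also Al-Baali [1]. To our knowledge, no rule for $\phi_k$ has been shown to combine positive definiteness, global convergence and unit steps with an R-order greater than one on every run.

In this paper we give such a rule: take the SR1 parameter and clip it to an interval around zero. The rule uses the ordinary pairs and line search, and it needs no problem constants, restarts or skipped updates. We then use the compact representation to revise a clipped parameter one iteration later. The resulting order is asymptotically optimal as $n\to\infty$. We also show that no rule with nonnegative parameters, and no rule with uniformly bounded parameters, can guarantee an order above one with unit steps.

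The paper has six sections. Section 2 treats nonnegative and bounded parameters. Section 3 presents the two algorithms and their global convergence. The main result, Theorem 2, is proved in Section 4. Section 5 compares it with arbitrary first-order methods, and Section 6 concludes.

### 1.1. Notation and assumptions

Throughout, $n\ge2$, and $f$ has a Lipschitz continuous Hessian with $M^{-1}I\preceq\nabla^2f\preceq MI$. Its minimizer is $x_*$. We write $g_k=\nabla f(x_k)$, $H_k=B_k^{-1}$ and $\varepsilon_k=\|x_k-x_*\|$. The BFGS update of $B_k$ is $\widehat B_{k+1}$, and its inverse is $\widehat H_{k+1}$.

The iterates are $x_{k+1}=x_k-\alpha_kH_kg_k$, and a run terminates if $g_k=0$. Each step satisfies
$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad 0<c_1<\tfrac12 .$$
It is found either by backtracking from $\alpha=1$ with a fixed ratio, or by a Wolfe search. The latter also enforces $g_{k+1}^Ts_k\ge c_2g_k^Ts_k$, where $c_1<c_2<1$, and takes $\alpha_k=1$ whenever this is acceptable.

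The *R-order* of a convergent infinite run is $\liminf_k\,(\ln(1/\varepsilon_k))^{1/k}$. The *upper density* of a set of indices is the upper limit of the fraction of $\{0,\dots,K-1\}$ that it contains. For a symmetric matrix $X$, $\operatorname{pdet}X$ is the product of its nonzero eigenvalues. Norms are Euclidean or spectral. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on the run, but not on $k$.

## 2. Convergence order for nonnegative or bounded parameters

Powell [19] analyzed BFGS and DFP with unit steps on two-dimensional quadratics. We use the same setting, but allow the parameters to be chosen in any adaptive way.

**Theorem 1.** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, let $B_0\succ I$, and let $x_0\ne0$ not be an eigenvector of $B_0$. Suppose that the matrices are generated by (1) and that either*

*(a) $\phi_k\ge0$ for all $k$, or*

*(b) $|\phi_k|\le K$ for all $k$, where $K\ge1$ and $B_0\preceq(1+\frac1{3K})I$.*

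*Then backtracking accepts every unit step, and the unit-step iterates satisfy $\|x_k\|\ge\exp(-Ck^2\ln k)$ for $k\ge2$. In particular, the R-order cannot exceed one.*

**Proof.** Let $t_{k+1}$ be a unit vector orthogonal to $s_k$. Write $B_k-I=\left(\begin{smallmatrix}e&u\\u&\gamma\end{smallmatrix}\right)$ in the basis $(s_k/\|s_k\|,t_{k+1})$. After a unit step, $g_{k+1}$ has coordinates $-\|s_k\|(e,u)$, and
$$B_{k+1}=I+\lambda_{k+1}t_{k+1}t_{k+1}^T,\qquad \lambda_{k+1}=\gamma-\frac{(1-\phi_k)u^2}{1+e}.\tag{2}$$
For $k\ge1$, let $T_k$ be the absolute ratio of the components of $g_k$ orthogonal and parallel to $t_k$. At $k=0$ we have $0<u^2<e\gamma$. Hence $0<T_1<\infty$ and $\lambda_1>0$ in both cases, and $\lambda_1\le1/(2K)$ in case (b).

Suppose these statements hold at an index $k\ge1$. Let $\sigma$ and $c$ be the absolute components of $s_k/\|s_k\|$ parallel and orthogonal to $t_k$. From $s_k=-H_kg_k$ and (2),
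$$T_{k+1}=\frac\sigma c=\frac1{(1+\lambda_k)T_k},\qquad \lambda_{k+1}=\lambda_kc^2\,\frac{1+\phi_k\lambda_k\sigma^2}{1+\lambda_k\sigma^2}.$$
In case (b), $\lambda_{k+1}\le\lambda_kc^2(1+\sigma^2)\le\lambda_k$. With $\Lambda=1$ in case (a) and $\Lambda=2K+2$ in case (b),
$$\lambda_{k+1}\ge\frac{\lambda_kc^2}{1+\Lambda\lambda_k\sigma^2}>0.\tag{3}$$
This closes the induction. Since $B_k\succeq I$, we have $f(x_{k+1})-f(x_k)\le\frac12g_k^Ts_k$, so each unit step is accepted.

Inequality (3) gives $1+\lambda_{k+1}\ge(1+\lambda_k)/(1+\Lambda\lambda_k\sigma^2)$. Therefore
$$T_{k+2}\le\frac{1+\Lambda\lambda_k\sigma^2}{(1+\lambda_k)T_{k+1}}\le T_k+\Lambda\sigma c,$$
and $T_k=O(k)$. It also gives $\lambda_{k+1}^{-1}+\Lambda\le(1+T_{k+1}^2)(\lambda_k^{-1}+\Lambda)$, so $\ln(1+\lambda_k^{-1})=O(k\ln k)$. Finally,
$$\|g_{k+1}\|=\|(I-H_k)g_k\|=\frac{\|g_k\|}{(1+\lambda_k^{-1})\sqrt{1+T_k^2}}.$$
Summing logarithms and using $g_k=x_k$ proves the bound. $\square$

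The example embeds in $\mathbb R^n$ by padding $x_0$ with zeros and $B_0$ with an identity block.

## 3. Choosing parameters from the full Broyden class

Fix a sequence satisfying
$$0<\eta_k\le\tfrac12,\qquad\sum_k\eta_k<\infty,\qquad\eta_{k+1}/\eta_k\to1,\tag{4}$$
such as $\eta_k=(k+2)^{-2}$. Let
$$\mu_k=\frac{(y_k^TH_ky_k)(s_k^TB_ks_k)}{(y_k^Ts_k)^2}\ge1.$$
When $\mu_k=1$, all updates in (1) coincide. We set $\phi_k^{\rm SR1}=+\infty$ when its denominator vanishes.

> **Algorithm 1.** Given $x_0$ and $B_0\succ0$, for $k=0,1,\dots$:
>
> 1. Compute $x_{k+1}$ by the line search.
> 2. If $\mu_k=1$, set $\phi_k=0$. Otherwise, let $\phi_k$ be the point of $\left[-\frac{\eta_k}{\mu_k-1},\frac{\eta_k}{\mu_k-1}\right]$ nearest to $\phi_k^{\rm SR1}$.
> 3. Form $B_{k+1}$ by (1).

We call iteration $k$ *clipped* if $\mu_k>1$ and $\phi_k\ne\phi_k^{\rm SR1}$, and *rank-one* otherwise. The interval can be very long, because $\mu_k$ can be very close to one.

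For the analysis, let $J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=J_ks_k$. Define
$$F_k=J_k^{1/2}H_kJ_k^{1/2}-I,\qquad\hat s_k=\frac{J_k^{1/2}s_k}{\sqrt{y_k^Ts_k}},\qquad P_k=I-\hat s_k\hat s_k^T,$$
$$e_k=\hat s_k^TF_k\hat s_k,\qquad u_k=P_kF_k\hat s_k,\qquad r_k=\|F_k\hat s_k\|.$$
Thus $F_k$ is the error in $H_k$, $\hat s_k$ is a unit vector, and $r_k^2=e_k^2+\|u_k\|^2$.

**Lemma 1.** *Let $B_k\succ0$, and let $B_{k+1}$ be given by steps 2 and 3. Then*
$$(1-\eta_k)\widehat B_{k+1}\preceq B_{k+1}\preceq(1+\eta_k)\widehat B_{k+1}.$$
*Moreover, there is a scalar $\tau_k$ such that*
$$J_k^{1/2}\widehat H_{k+1}J_k^{1/2}-I=P_kF_kP_k,\qquad J_k^{1/2}H_{k+1}J_k^{1/2}-I=P_kF_kP_k-\tau_ku_ku_k^T.$$
*With $p_k=u_k^T(I+P_kF_kP_k)^{-1}u_k$, we have $|\tau_k|p_k\le2\eta_k$ and $-2\eta_k\le\tau_ke_k\le1$. A clipped iteration has $|\tau_k|p_k\ge\eta_k/2$. A rank-one iteration with $r_k>0$ has $\tau_ke_k=1$.*

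**Proof.** Drop the index. After changing variables and scaling the pair, $s=y$ is the first coordinate vector and $H=\left(\begin{smallmatrix}1+e&u^T\\u&A\end{smallmatrix}\right)$. Then
$$p=u^TA^{-1}u,\qquad c:=s^TBs=\frac1{1+e-p},\qquad\mu-1=cp,\qquad w=\begin{pmatrix}0\\A^{-1}u\end{pmatrix},$$
and $\widehat H=\operatorname{diag}(1,A)$. If $u=0$, take $\tau=1/e$, or $\tau=0$ when $e=0$.

Otherwise put $\theta=\phi(\mu-1)$, so that $|\theta|\le\eta$. The eigenvalues of $\widehat HB_{k+1}$ are $1$ and $1+\theta$. The Sherman–Morrison formula gives
$$H_{k+1}=\operatorname{diag}(1,A-\tau uu^T),\qquad\tau=\frac{\theta}{(1+\theta)p}.$$
The SR1 value of $\theta$ is $p/(e-p)$, and it gives $\tau e=1$. In a clipped iteration, $|\theta|=\eta$ and $0\le\theta(e-p)<p$. Hence
$$\tau e=\frac{\theta+\theta(e-p)/p}{1+\theta}\in[-2\eta,1].$$
The bounds on $|\tau|p$ follow from the formula for $\tau$. $\square$

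### 3.1. Revising a parameter

An unsafe SR1 update may become safe when it is combined with the next one. This is analogous to using a $2\times2$ pivot in a symmetric indefinite factorization [3]. Let $z=s_k-H_ky_k$ and $z'=s_{k+1}-H_ky_{k+1}$. By the compact representation [7, 10], setting both $\phi_k$ and $\phi_{k+1}$ to their SR1 values gives the inverse matrix
$$H^{\rm rev}_{k+2}=H_k+ZW^{-1}Z^T,\qquad Z=(z\ \ z'),\qquad W=\begin{pmatrix}z^Ty_k&z^Ty_{k+1}\\z^Ty_{k+1}&z'^Ty_{k+1}\end{pmatrix}.\tag{5}$$
We use (5) as a definition whenever $W$ is nonsingular. The intermediate SR1 matrix, which may be indefinite or undefined, is never formed.

> **Algorithm 2.** Proceed as in Algorithm 1, with one change. If iteration $k$ was clipped, then after computing $x_{k+2}$, test whether
> $$\frac{|\det W|}{(z^TB_kz)(y_{k+1}^Ts_{k+1})}\ge\frac12\tag{6}$$
> and
> $$(1-\eta_{k+1})\widehat H_{k+2}\preceq H^{\rm rev}_{k+2}\preceq(1+\eta_{k+1})\widehat H_{k+2}.\tag{7}$$
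> If both hold, set $H_{k+2}=H^{\rm rev}_{k+2}$ in place of steps 2 and 3.

In that event we call iteration $k+1$ *revised*. Each iteration now has exactly one of three types: rank-one, clipped or revised. Note that $z\ne0$ in (6) because $\mu_k>1$. The matrices compared in (7) differ by a matrix of rank at most four, so both algorithms need $O(n^2)$ arithmetic operations per update.

### 3.2. Global convergence and local estimates

The next lemma follows the argument of Byrd and Nocedal [6], with summable deviations from BFGS as in [5]. Both algorithms are affine invariant. Through the end of Section 4, we therefore assume that $x_*=0$ and $\nabla^2f(0)=I$.

**Lemma 2.** *Both algorithms generate positive definite matrices. On an infinite run, $B_k$ and $H_k$ are bounded, $r_k\to0$, $\alpha_k=1$ for all large $k$, and $\varepsilon_{k+1}/\varepsilon_k\to0$.*

**Proof.** By Lemma 1 and (7), every iteration satisfies
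$$(1-\eta_k)\widehat B_{k+1}\preceq B_{k+1}\preceq(1+2\eta_k)\widehat B_{k+1},$$
so positive definiteness is preserved. Let $\psi(B)=\operatorname{tr}B-\ln\det B$. Since $\psi\ge n$ and $\operatorname{tr}B\le2\psi(B)$, we get $\psi(B_{k+1})\le(1+6\eta_k)\psi(\widehat B_{k+1})$. The BFGS trace and determinant formulas give $\psi(\widehat B_{k+1})=\psi(B_k)+\xi_k-\zeta_k$, where
$$\xi_k=\frac{\|y_k\|^2}{y_k^Ts_k}-1-\ln\frac{y_k^Ts_k}{\|s_k\|^2},\qquad\zeta_k=\Big(\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}-q_k\Big)+(q_k-1-\ln q_k),$$
and $q_k=s_k^TB_ks_k/\|s_k\|^2$. Both terms of $\zeta_k$ are nonnegative, and $0\le\xi_k\le C\min\{1,\varepsilon_k+\varepsilon_{k+1}\}$. As $\prod(1+6\eta_k)<\infty$,
$$\psi(B_K)+\sum_{k<K}\zeta_k\le C\Big(\psi(B_0)+\sum_{k<K}\xi_k\Big).\tag{8}$$

The right side is $O(K)$, so $\zeta_k\le C$ for at least half of the indices $k<K$. Either line search gives $\alpha_k\ge\min\{1,q_k/C\}$. At those indices,
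$$f(x_k)-f(x_{k+1})\ge c_1\alpha_k\|g_k\|^2\,\frac{s_k^TB_ks_k}{\|B_ks_k\|^2}\ge\frac{\|g_k\|^2}C.$$
By strong convexity, $\varepsilon_k$ tends to zero R-linearly. Hence $\sum\xi_k<\infty$, and (8) shows that $B_k$ and $H_k$ are bounded and that $\zeta_k\to0$.

The last fact gives $\|(B_k-I)s_k\|/\|s_k\|\to0$, which is the Dennis–Moré condition [11]. It implies $r_k\to0$. For $d=-H_kg_k$, Taylor expansion now yields $f(x_k+d)-f(x_k)=(\frac12+o(1))g_k^Td$ and $\nabla f(x_k+d)=o(\|d\|)$. Thus the unit step is eventually accepted, and convergence is Q-superlinear. $\square$

In Lemmas 3 and 6–8 we fix an infinite run. Put $\nu_k=\varepsilon_k/\eta_k^2$. By (4), $\ln(1/\eta_k)=o(k)$, so
$$\nu_k=o(\eta_k)\qquad\text{and}\qquad\nu_k=\varepsilon_k^{1-o(1)}.\tag{9}$$

**Lemma 3.** *The following hold for all large $k$.*

*(a) $F_{k+1}=P_kF_kP_k+O(\eta_k)$.*

*(b) $r_k>0$, $\varepsilon_{k+1}\le Cr_k\varepsilon_k$, and $\hat s_{k+1}=-F_k\hat s_k/r_k+o(1)$.*

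*(c) If iteration $k$ is not revised, then*
$$F_{k+1}=P_kF_kP_k-\tau_ku_ku_k^T+O(\nu_k),\qquad|\tau_k|\|u_k\|^2\le C\eta_k,\qquad|\tau_k|r_k^2\le C.$$
*If it is clipped, then also $|\tau_k|\|u_k\|^2\ge\eta_k/C$ and $\eta_k|e_k|/r_k^2\le C$.*

*(d) Let iteration $k$ be clipped, and put $Q_k=(\hat s_k\ \ \hat s_{k+1})$ and $d_k=\det(Q_k^TF_kQ_k)/r_k^2$. The left side of (6) is $(1+o(1))|d_k|+o(1)$. If $|d_k|\ge\frac14$, then*
$$J_k^{1/2}H^{\rm rev}_{k+2}J_k^{1/2}-I=F_k-F_kQ_k(Q_k^TF_kQ_k)^{-1}Q_k^TF_k+O(\nu_k).\tag{10}$$
*In particular, if iteration $k+1$ is revised, then $|d_k|\ge\frac14$ and $F_{k+2}$ is given by the right side of (10).*

*If $f$ is quadratic, the terms $O(\nu_k)$ are zero.*

**Proof.** We have $J_k=I+O(\varepsilon_k)$, and $B_k$ and $H_k$ are bounded. So replacing $J_k$ by $J_{k+1}$ or $J_{k+2}$ causes an error $O(\varepsilon_k)$, and $p_k$ is comparable to $\|u_k\|^2$. Parts (a) and (c) follow from Lemma 1, the bound $|\tau_ke_k|\le1$, and (7).

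For a unit step,
$$H_kg_{k+1}=H_ky_k-s_k=\sqrt{y_k^Ts_k}\;J_k^{-1/2}F_k\hat s_k.$$
This gives the first two claims of (b). By (a) and $r_k\to0$, we have $H_{k+1}B_k\to I$. Since $s_{k+1}=-(H_{k+1}B_k)H_kg_{k+1}$, the third claim follows.

For (d), note that rescaling either pair changes neither (5) nor (6). Use the coordinates in which $J_k=I$, normalize both pairs to have $y^Ts=1$, and then divide the first pair by $r_k$. Both vectors of the second pair equal $\hat s_{k+1}+O(\varepsilon_k)$, while $z=-F_k\hat s_k/r_k$ exactly. With $\widetilde Q=(\hat s_k/r_k\ \ \hat s_{k+1})$, we obtain
$$Z=-F_k\widetilde Q+O(\varepsilon_k),\qquad W=-\widetilde Q^TF_k\widetilde Q+O(\varepsilon_k).$$
Here $F_k\widetilde Q$ is bounded. By (c), $\widetilde Q^TF_k\widetilde Q=O(1/\eta_k)$, and its determinant is $d_k$. Thus $\det W=d_k+o(1)$. By (a) and (b), $F_kz=F_{k+1}\hat s_{k+1}+o(1)\to0$, so $z^T(I+F_k)^{-1}z\to1$. This proves the claim about (6).

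If $|d_k|\ge\frac14$, the inverse of $\widetilde Q^TF_k\widetilde Q$ is $O(1/\eta_k)$. The errors in $Z$ and $W$ then change $ZW^{-1}Z^T$ by $O(\varepsilon_k/\eta_k^2)$, which gives (10). For a quadratic, $J_k$ is constant and all the $O(\varepsilon_k)$ errors vanish. $\square$

## 4. Convergence order for the full Broyden class

On a quadratic, an SR1 update lowers the rank of the error matrix. We first make this property stable under perturbation. We then show that clipping rarely delays the rank reduction by more than one iteration, and finally we prove the main theorem.

### 4.1. Determinant and rank identities

For a real symmetric matrix $X$ and a real unit vector $s$, define
$$\mathcal D(X)=\ln|\det(I+iX)|=\tfrac12\sum_l\ln\big(1+\lambda_l(X)^2\big),\qquad\omega(X,s)=s^T(I+iX)^{-1}s,$$
where $i=\sqrt{-1}$. We have $\mathcal D\ge0$, $|\omega|\le1$ and $|1-\omega|\le1$. For symmetric $E$ and $a>0$,
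$$|\mathcal D(aX+E)-\mathcal D(X)|\le n(|\ln a|+\|E\|),\qquad|\omega(aX+E,s)-\omega(X,s)|\le|\ln a|+\|E\|.\tag{11}$$
These bounds follow from the spectral theorem, Weyl's inequality and the resolvent identity.

Write $P=I-ss^T$ and $Xs=es+u$ with $u\perp s$. For real $\tau$, consider the update
$$X_+=PXP-\tau uu^T.\tag{12}$$

**Lemma 4.** *(a) Let $\omega=\omega(X,s)$ and $\beta=u^T(I+iPXP)^{-1}u$. Then $1/\omega=1+ie+\beta$, and the update (12) satisfies*
$$\frac{\det(I+iX_+)}{\det(I+iX)}=(1-\tau e)\omega-i\tau(1-\omega).$$

*(b) Let $Q$ have two unit columns, and let $Q^TXQ$ be nonsingular. Then $X'=X-XQ(Q^TXQ)^{-1}Q^TX$ satisfies*
$$\operatorname{rank}X'=\operatorname{rank}X-2,\qquad\left|\frac{\det(I+iX')}{\det(I+iX)}\right|\le\frac2{|\det(Q^TXQ)|}.$$

**Proof.** Taking a Schur complement gives $\det(I+iX)=(1+ie+\beta)\det(I+iPXP)$ and the formula for $\omega$. Also, $\det(I+iX_+)=(1-i\tau\beta)\det(I+iPXP)$. Eliminating $\beta$ proves (a).

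In (b), $\ker X'$ contains $\ker X\oplus\operatorname{range}Q$, and $X-X'$ has rank two. This gives the rank. By the matrix determinant lemma, the ratio equals
$$\det\big(Q^TX(I+iX)^{-1}Q\big)\big/\det(Q^TXQ).$$
The entries of the matrix in the numerator have modulus at most one. $\square$

**Lemma 5.** *The update (12) satisfies $\operatorname{rank}X_+\le\operatorname{rank}X$. Suppose that equality holds and $Xs\ne0$. Then $X_+u\ne0$. If also $0\le\tau e\le1$, then $|\operatorname{pdet}X_+|<|\operatorname{pdet}X|$.*

**Proof.** The rank inequality follows from $X_+=PX(I-\tau ss^TX)P$.

If $X_+u=0$, then $Xu=\|u\|^2(s+\tau u)$, so $U=\operatorname{span}\{s,u\}$ is invariant under $X$. The matrix $X_+$ vanishes on $U$ and agrees with $X$ on $U^\perp$. Since $Xs\ne0$, the rank drops.

Finally, apply Lemma 4(a) to $X/\delta$, with $\tau$ replaced by $\tau\delta$, and let $\delta\to0$. When the ranks are equal, the limit is
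$$\operatorname{pdet}X_+/\operatorname{pdet}X=(1-\tau e)\|\Pi_0s\|^2,$$
where $\Pi_0$ is the orthogonal projector onto $\ker X$. Since $Xs\ne0$, we have $\|\Pi_0s\|<1$. $\square$

### 4.2. The frequency of clipped iterations

The matrices $F_k$ need not tend to zero. Nevertheless, the error along the step is usually at most a constant multiple of $\eta_k$.

**Lemma 6.** *For all sufficiently large $A$, the set $\{k:r_k\ge A^2\eta_k\}$ has upper density at most $C/A$, with $C$ independent of $A$.*

**Proof.** Let $E_k=F_k/(A\eta_k)$ and $\omega_k=\omega(E_k,\hat s_k)$. Lemma 3(a), Lemma 4(a) with $\tau=0$, and (11) give
$$\mathcal D(E_{k+1})\le\mathcal D(E_k)+\ln|\omega_k|+C/A+o(1).$$
Since $\mathcal D\ge0$ and $|\omega_k|\le1$, summation shows that $\{k:|\omega_k|\le\frac34\}$ has upper density at most $C/A$. It remains to show that if $k$ is large and $r_k\ge A^2\eta_k$, then $k$ or $k+1$ lies in this set.

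Use the notation of Lemma 4(a) for $X=E_k$ and $s=\hat s_k$, and put $R=\|Xs\|\ge A$. Suppose $|\omega_k|>\frac34$, so that $|1+ie+\beta|<2$. Then
$$\|(I+iPXP)^{-1}u\|^2=\operatorname{Re}\beta\le1.$$
Hence $|\beta|\le\|u\|$ and $|e|\le2+\|u\|$. For large $A$, this implies $e^2\le\frac23R^2$. Consequently,
$$|\omega(PXP,Xs/R)|=\frac{|e^2+\beta|}{R^2}\le\frac23+\frac1A.$$
By Lemma 3(a), (b) and (11), $|\omega_{k+1}|\le\frac23+C/A+o(1)\le\frac34$. $\square$

We can therefore study the run at the scale $\eta_k$. For large $k$, define the state
$$\Theta_k=\Big(\hat s_k,\ \frac{F_k\hat s_k}{\eta_k},\ \frac{F_{k+1}-F_k}{\eta_k},\ \text{type of iteration }k\Big),$$
and extend it as a constant to all smaller integers. A *limit path* is a coordinatewise limit of $(\Theta_{k+j})_{j\in\mathbb Z}$ along a sequence $k\to\infty$. The limit paths form a closed, shift-invariant set. We write their coordinates as $(\bar s_j,\bar h_j,\Delta_j,\text{type of }j)$, and put
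$$\bar P_j=I-\bar s_j\bar s_j^T,\qquad\bar e_j=\bar s_j^T\bar h_j,\qquad\bar u_j=\bar P_j\bar h_j.$$
By Lemma 3(b),
$$\bar h_j=-\|\bar h_j\|\,\bar s_{j+1}.\tag{13}$$

**Lemma 7.** *Each limit path determines symmetric matrices $X_j$, measurably and compatibly with shifts, such that $X_j\bar s_j=\bar h_j$ and the following hold.*

*(i) If $j$ is not revised and $\bar u_j\ne0$, then $X_{j+1}=\bar P_jX_j\bar P_j-\tau\bar u_j\bar u_j^T$ for some $\tau$ with $0\le\tau\bar e_j\le1$.*

*(ii) If $j$ is not revised and $\bar u_j=0$, then $X_{j+1}=\bar P_jX_j\bar P_j-\lambda_j\bar s_{j+1}\bar s_{j+1}^T$, where $\lambda_j\bar e_j=0$. If $j$ is clipped, then $\lambda_j\ne0$.*

*(iii) If $j+1$ is revised and $\bar u_j\ne0$, then $\operatorname{rank}X_{j+2}=\operatorname{rank}X_j-2$.*

*(iv) If $j+1$ is revised and $\bar u_j=0$, then $X_{j+2}=\bar P_{j+1}X_{j+1}\bar P_{j+1}-\tau\bar u_{j+1}\bar u_{j+1}^T$ for some real $\tau$.*

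*(v) For Algorithm 2, if $j$ is clipped, $\bar u_j=0$ and $X_j\bar s_{j+1}=0$, then $j+1$ is revised.*

**Proof.** The matrices $F_k/\eta_k$ may be unbounded, so we compress them. Let $V$ be the span of all the $\bar s_j$, with orthogonal projector $\Pi$. By (13), $\bar h_j\in V$. Choose a basis $\bar s_{l_1},\dots,\bar s_{l_d}$ of $V$, and let $\Pi_k$ be the orthogonal projector onto the span of $\hat s_{k+l_1},\dots,\hat s_{k+l_d}$. Along the sequence defining the path, $\Pi_k\to\Pi$.

For fixed $j$ and $l$, the vector $F_{k+j}\hat s_{k+l}/\eta_k$ converges, because $F_{k+j}-F_{k+l}$ is a finite sum of increments and $\eta_{k+1}/\eta_k\to1$. Hence $\Pi_kF_{k+j}/\eta_k$ converges, and we can set
$$X_j=\lim\Pi_kF_{k+j}\Pi_k/\eta_k.$$
Then
$$X_j=\Pi X_j\Pi,\qquad X_j\bar s_j=\bar h_j,\qquad X_{j+1}-X_j=\Pi\Delta_j\Pi.$$
These linear relations determine every $X_j\bar s_l$, and thus $X_j$, from the path alone. This proves measurability and compatibility with shifts.

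In the rest of the proof, $k$ runs through the indices that approximate position $j$.

*Parts (i) and (ii).* By Lemma 3(c) and (9),
$$\Delta_j=-\bar e_j\bar s_j\bar s_j^T-\bar s_j\bar u_j^T-\bar u_j\bar s_j^T-\lim\tau_ku_ku_k^T/\eta_k.$$
If $\bar u_j\ne0$, then $\tau_k\eta_k$ converges to some $\tau$, and $\tau\bar e_j=\lim\tau_ke_k\in[0,1]$.

If $\bar u_j=0$, let $\lambda_j=\lim\tau_k\|u_k\|^2/\eta_k$. This is nonzero for a clipped iteration. When $\lambda_j\ne0$,
$$\frac{|e_k|}{\|u_k\|}\le\frac{\|u_k\|/\eta_k}{|\tau_k|\|u_k\|^2/\eta_k}\to0.$$
So $\bar e_j=0$, and $u_k/\|u_k\|\to-\bar s_{j+1}$ by Lemma 3(b). In all these cases $\Delta_j=\Pi\Delta_j\Pi$, and (i) and (ii) follow.

*Parts (iii) and (iv).* Let $j$ be clipped, and write $s=\bar s_{j+1}$. Then
$$F_k\hat s_{k+1}/\eta_k\to\bar h_{j+1}-\Delta_js=X_js.\tag{14}$$
If $j+1$ is revised and $\bar u_j\ne0$, then $\det(Q_k^TF_kQ_k)/\eta_k^2=d_kr_k^2/\eta_k^2$ stays away from zero. Passing to the limit in (10) shows that $X_{j+2}$ is obtained from $X_j$ as in Lemma 4(b). This proves (iii).

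Next write $X_js=\gamma s+v$ with $v\perp s$. By Lemma 3(c), we may pass to a subsequence on which $\eta_ke_k/r_k^2\to\kappa$. Then $d_k\to\kappa\gamma-1$. Suppose this limit is nonzero. Scale the first column of $Q_k$ by $-\eta_k/r_k$, which does not change (10). The subtracted term in (10), divided by $\eta_k$, tends to
$$(s\ \ X_js)\begin{pmatrix}\kappa&1\\1&\gamma\end{pmatrix}^{-1}(s\ \ X_js)^T=\gamma ss^T+sv^T+vs^T+\frac{\kappa}{\kappa\gamma-1}vv^T.\tag{15}$$
Under the hypotheses of (iv), $|\kappa\gamma-1|\ge\frac14$, so $X_{j+2}$ equals $\bar P_{j+1}X_j\bar P_{j+1}$ minus a multiple of $vv^T$. By (ii), $\bar h_j=0$ and $X_{j+1}=X_j-\lambda_jss^T$. Thus $v=\bar u_{j+1}$, and (iv) follows.

*Part (v).* Here $\gamma=0$ and $v=0$, so $d_k\to-1$ and (6) eventually holds. The limit (15) is zero, so the left side of (10) is $F_k+o(\eta_k)$. Since $\Delta_j=-\lambda_jss^T$ and the limit in (14) is zero,
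$$P_{k+1}F_{k+1}P_{k+1}=P_{k+1}F_kP_{k+1}+o(\eta_k)=F_k+o(\eta_k).$$
Therefore $H^{\rm rev}_{k+2}-\widehat H_{k+2}=o(\eta_k)$, and (7) eventually holds too. $\square$

Call an index $k$ *exceptional* if iteration $k$ is clipped and iteration $k+1$ is clipped (for Algorithm 1) or is not revised (for Algorithm 2).

**Lemma 8.** *The exceptional indices have density zero.*

**Proof.** We use the averaging construction of Krylov and Bogolyubov. The run itself remains deterministic.

Suppose that the fraction of exceptional indices below $K$ has a positive limit along some sequence $K\to\infty$. Let $\mathbb P_K$ be the distribution of $(\Theta_{k+j})_{j\in\mathbb Z}$ when $k$ is uniform on $\{0,\dots,K-1\}$. Since $\|F_{k+1}-F_k\|\le C(r_k+\eta_k)$, Lemma 6 shows that the distributions of each coordinate are tight. By Prokhorov's theorem [2], a subsequence converges weakly to a probability measure $\mathbb P$, which is shift-invariant.

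An open set of positive $\mathbb P$-measure contains $(\Theta_{k+j})_j$ for infinitely many $k$. Hence almost every path is a limit path. The event that position $0$ is exceptional is both open and closed, so it has positive probability. We show that its probability is zero.

We use one fact repeatedly. If a stationary real sequence satisfies $a_{j+1}\le a_j$ almost surely, then it is almost surely constant in $j$, because $\arctan a_j$ and $\arctan a_{j+1}$ have the same expectation. The same holds for nondecreasing sequences. The statements below hold almost surely.

**Step 1: A constant rank.** Put $\lambda_j=0$ except in case (ii) of Lemma 7, and define
$$G_{j+1}=X_{j+1}+\lambda_j\bar s_{j+1}\bar s_{j+1}^T.$$
Then $\bar P_jG_j\bar P_j=\bar P_jX_j\bar P_j$ and $\bar P_jG_j\bar s_j=\bar u_j$. By (i), (ii) and (iv),
$$G_{j+1}=\bar P_jG_j\bar P_j-\bar\tau_j\bar u_j\bar u_j^T\tag{16}$$
for some real $\bar\tau_j$, except possibly at the revised positions described in (iii). Wherever (16) holds, the rank does not increase, by Lemma 5.

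In the situation of (iii), $G_{j+1}=X_{j+1}$ and $G_{j+2}=X_{j+2}$. Moreover, $X_{j+1}-X_j$ has rank at most two, and $X_j-G_j$ has rank at most one. Hence
$$\operatorname{rank}G_{j+2}\le\operatorname{rank}G_{j+1}\qquad\text{and}\qquad\operatorname{rank}G_{j+2}<\operatorname{rank}G_j.$$
So $\operatorname{rank}G_j$ is nonincreasing in all cases, and is therefore constant. Situation (iii) does not occur, and (16) holds for every $j$ with no loss of rank. Lemma 5 now gives
$$G_j\bar s_j\ne0\quad\Longrightarrow\quad G_{j+1}\bar u_j\ne0.\tag{17}$$

**Step 2: All $\bar u_j$ vanish.** Suppose $\bar u_j\ne0$. Then $G_j\bar s_j\ne0$, so $G_{j+1}\bar u_j\ne0$. Since $G_{j+1}\bar s_j=0$, relation (13) gives $G_{j+1}\bar s_{j+1}\ne0$. Applying (17) at $j+1$ shows that $\bar u_{j+1}\ne0$.

The indicator of $\bar u_j\ne0$ is thus nondecreasing, and hence constant. On the shift-invariant event that it equals one, no position is revised, $G_j=X_j$, and (i) holds for every $j$. By Lemma 5, $|\operatorname{pdet}G_j|$ is strictly decreasing on this event. Stationarity forces the event to have probability zero.

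**Step 3: Conclusion.** By Step 2 and (17), $G_j\bar s_j=0$ for every $j$. Let $j$ be clipped. By (ii), $\lambda_j\ne0$ and $\bar e_j=0$, so $G_{j+1}=X_j$. It follows that
$$X_j\bar s_{j+1}=0\qquad\text{and}\qquad\bar e_{j+1}=-\lambda_j\ne0.$$
The second relation and (ii) show that $j+1$ is not clipped. For Algorithm 2, the first relation and (v) show that $j+1$ is revised. So no position is exceptional, which is a contradiction. $\square$

### 4.3. The main theorem

Define
$$\rho_n^{(1)}=\max_{m\ge1}\Big(1+\frac m2\Big)^{1/(2n+2m)},\qquad\rho_n^{(2)}=\max_{m\ge1}\Big(1+\frac m2\Big)^{1/(n+m+2)},$$
where $m$ is an integer. Both numbers exceed one. Taking $m=\lceil n/\ln n\rceil$ shows that, as $n\to\infty$,
$$\rho_n^{(1)}\ge1+\Big(\frac12-o(1)\Big)\frac{\ln n}n,\qquad\rho_n^{(2)}\ge1+(1-o(1))\frac{\ln n}n.$$

**Theorem 2.** *Let $f$ and the line search satisfy the assumptions of Section 1.1, and let $\eta_k$ satisfy (4). For every $x_0$ and every $B_0\succ0$, Algorithms 1 and 2 generate positive definite matrices. Each run either terminates at $x_*$ or has the following properties:*

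1. *The matrices $B_k$ and $B_k^{-1}$ are bounded, and $\alpha_k=1$ for all large $k$.*
2. *The iterates converge to $x_*$ Q-superlinearly.*
3. *The R-order is at least $\rho_n^{(1)}$ for Algorithm 1 and at least $\rho_n^{(2)}$ for Algorithm 2.*

*If $f$ is quadratic, every run terminates.*

**Proof.** By Lemma 2, only the order and the last claim remain. Fix an infinite run and $m\ge1$. Let $L=2n+2m$ for Algorithm 1 and $L=n+m+2$ for Algorithm 2. Consider a window $k,\dots,k+L-1$, with $k$ large, that contains no exceptional index.

Put $\delta=\nu_k\le1$. Throughout the window $\nu_j\le C\delta$, so by (11), each error $O(\nu_j)$ in Lemma 3 changes $\mathcal D(\,\cdot\,/\delta)$ by at most $C$. Write $D_j=\mathcal D(F_j/\delta)$. For an iteration that is not revised, Lemma 4(a) gives
$$D_{j+1}-D_j\le\ln\big(|1-\tau_je_j|+|\tau_j|\delta\big)+C.$$
We also have $|\tau_j|\le C/r_j^2$ and $r_j\le1$. There are three cases.

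**Case (i):** Iteration $j$ is rank-one. Then $\tau_je_j=1$, so
$$D_{j+1}-D_j\le\ln(\delta/r_j^2)+C.$$

**Case (ii):** Iteration $j$ is clipped. Then
$$D_{j+1}-D_j\le\ln(1/r_j^2)+C.$$

**Case (iii):** Iteration $j$ is clipped and $j+1$ is revised. Lemmas 3(d) and 4(b) give
$$D_{j+2}-D_j\le\ln(\delta^2/r_j^2)+C\le\ln(\delta/r_j^2)+\ln(\delta/r_{j+1}^2)+C.$$

For Algorithm 1, no two consecutive iterations in the window are clipped, so at least $n+m$ are rank-one. For Algorithm 2, discard the first iteration if it is revised and the last if it is clipped. At least $n+m$ iterations remain, and they split into blocks covered by cases (i) and (iii). For both algorithms, the sum of the inequalities therefore contains at least $n+m$ terms $\ln\delta$.

Since $F_j$ is bounded, $0\le D_j\le n\ln(1/\delta)+C$. Hence
$$\prod_{j=k}^{k+L-1}r_j\le C\delta^{m/2}.\tag{18}$$
By Lemma 3(b) and (9),
$$\ln(1/\varepsilon_{k+L})\ge\Big(1+\frac m2-o(1)\Big)\ln(1/\varepsilon_k).$$
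Partition the indices into consecutive windows of length $L$. By Lemma 8, this inequality applies to all but $o(K)$ of the first $K$ windows. On the other late windows, $\varepsilon_k$ still decreases. The R-order is therefore at least $(1+m/2)^{1/L}$, and we maximize over $m$.

If $f$ is quadratic, the errors $O(\nu_j)$ vanish. Then (18) holds on one fixed window for every $\delta\in(0,1]$, with $C$ independent of $\delta$. Letting $\delta\to0$ contradicts $r_j>0$. So no infinite run exists. $\square$

Step 3 of Lemma 8 explains why clipping works. A typical clipped update occurs when the SR1 denominator is nearly zero. It leaves an error of order $\eta_k$ in the direction of the next step. This error makes the next denominator safe, and the next update removes it. Algorithm 2 also recovers the rank reduction that the clipped update missed.

## 5. Comparison with arbitrary first-order methods

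Both algorithms eventually use one evaluation of $(f,\nabla f)$ per iteration. To calibrate Theorem 2, we include a resisting-oracle argument in the style of Nemirovsky and Yudin [18].

**Theorem 3.** *Consider a deterministic method that chooses each query $x_k\in\mathbb R^n$ from the values and gradients at the earlier queries. There is a function $f$ with Lipschitz continuous Hessian and $\frac12I\preceq\nabla^2f\preceq2I$ such that*
$$\|x_k-x_*\|\ge\exp\big(-C(n+1)^{k/n}\big)\qquad\text{for all }k.$$
*In particular, the R-order is at most $(n+1)^{1/n}=1+(1+o(1))\frac{\ln n}n$.*

**Proof.** We modify $\frac12\|x\|^2$ in stages of $n$ queries, always preserving earlier answers. At the start of stage $l$, the function is quadratic on the open ball of radius $R_l$ about its minimizer $z_l$, and this ball contains no earlier query. Initially $z_0=0$ and $R_0=1$.

Fix a small $\vartheta>0$ and a smooth cutoff $\chi$ that equals one for $\|x\|\le\frac12$ and is supported in the open unit ball. Write $R=R_l$. Before answering each query of the stage, we may add a term
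$$h(x)=\chi\big((x-z_l)/R\big)\,q(x),$$
where $q$ is the polynomial defined next.

Let $z$ be the current minimizer; we will maintain $\|z-z_l\|\le R/4$. Let $\mathcal A$ be the affine hull of the earlier queries of this stage. Let $d>0$ be its distance from $z$, with $d=\infty$ if there are none. Choose a hyperplane containing $\mathcal A$ and the new query, with unit normal $\xi$.

- If $d\ge2R$, take $q(x)=\vartheta R^2\xi^T(x-z_l)$. In this case $\mathcal A$ misses the ball.
- If $d<2R$, let $a$ be the point of $\mathcal A$ nearest to $z$, and put $\zeta=(z-a)/d$. Choose a symmetric $\Sigma$ of norm one, with range in $\operatorname{span}\{\zeta,\xi\}$, such that $\Sigma\zeta=\xi$. Take $q(x)=\frac12\vartheta R(x-a)^T\Sigma(x-a)$. Both $q$ and $\nabla q$ vanish on $\mathcal A$.

In both cases, adding $h$ preserves all earlier answers, and
$$\nabla h(z)=b\,\xi,\qquad\vartheta R\min\{d,R\}\le b\le2\vartheta R^2.$$
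Also $\|\nabla^2h\|\le C\vartheta R$. The third derivative of $h$ is bounded by $C\vartheta$ and vanishes outside the annulus $R/2<\|x-z_l\|<R$. The radii will satisfy $R_{l+1}\le R_l/4$. So for small $\vartheta$, all Hessians in the construction lie between $\frac12I$ and $2I$.

Adding $h$ moves the minimizer to a point $z'$ with $\|z'-z\|\le2b$. For $\vartheta\le1/(16n)$, the total movement in a stage is at most $R/4$. The perturbed function is quadratic on the ball of radius $R/2$ about $z_l$, so $\xi^T(z-z')\ge b/2$. Thus one of $z$ and $z'$ is at distance at least $b/4$ from the hyperplane. We omit or add $h$ accordingly, and then answer the query.

After $n$ queries, the minimizer $z_{l+1}$ is at distance at least
$$R_{l+1}:=R_l(\vartheta R_l/4)^n$$
from all of them. Its ball of radius $R_{l+1}$ lies in the ball of radius $R_l/2$ about $z_l$, so the next stage can begin.

The functions converge uniformly together with their first two derivatives. The annuli of different stages are disjoint, so the limit has a Lipschitz continuous Hessian. Its minimizer is $x_*=\lim z_l$, and $\|x_*-z_{l+1}\|\le R_{l+1}/2$. Each query of stage $l$ is therefore at least $R_{l+1}/2$ away from $x_*$. Since $\vartheta R_l/4=(\vartheta/4)^{(n+1)^l}$, the bound follows. $\square$

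## 6. Conclusion

On strongly convex functions with Lipschitz continuous gradient and Hessian, the Broyden parameter alone can change the order of convergence. With unit steps, rules with nonnegative or uniformly bounded parameters can need $(\ln(1/\varepsilon))^{1/2-o(1)}$ iterations to reach accuracy $\varepsilon$. The clipped rule needs $O(\ln\ln(1/\varepsilon))$ iterations on every run, and it keeps the positive definiteness, global convergence and Q-superlinear convergence of BFGS. When the compact representation is used to revise the preceding parameter, the coefficient of $\ln\ln(1/\varepsilon)$ is at most $(1+o(1))\,n/\ln n$. This is asymptotically optimal among deterministic first-order methods.

The proof of Lemma 8 uses compactness, so it gives no explicit iteration at which the doubly exponential rate begins. We do not know whether the factor of two between the bounds for Algorithms 1 and 2 is necessary. The results do not cover limited-memory truncation or rounding errors, and we have not tested the algorithms numerically.
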